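# ON CRITICAL POINTS OF QUASICONVEX FUNCTIONS THAT ARE STABLE IN HÖLDER NORMS

Claude

*Autonomous unpublished manuscript*

Let $n\geqslant2$, $k\geqslant1$ and $0<\alpha\leqslant1$. On a bounded open convex subset of $\mathbb R^n$, pseudoconvex functions are shown not to be dense among quasiconvex functions in the $C^{k,\alpha}$ norm. If $k+\alpha<n/2$, there is a nonempty relatively open set of quasiconvex $C^{k,\alpha}$ functions each of which has a corner, hence a nonminimal critical point, on every level in a fixed interval. If $k+\alpha\geqslant n/2$, almost every level set of every quasiconvex $C^{k,\alpha}$ function is a $C^1$ hypersurface.

## 1. Introduction

Let $\Omega$ be a nonempty open convex subset of $\mathbb R^n$, $n\geqslant2$, and let $f:\Omega\to\mathbb R$ be continuously differentiable. For $x\in\Omega$ put
$$S(x):=\{x'\in\Omega: f(x')<f(x)\}.$$
We call $f$

(i) *quasiconvex* if $f(\lambda x+(1-\lambda)x')\leqslant\max\{f(x),f(x')\}$ for $x,x'\in\Omega$, $\lambda\in(0,1)$;

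(ii) *strictly quasiconvex* if this inequality is strict for $x\neq x'$;

(iii) *pseudoconvex* if $\langle\nabla f(x),x'-x\rangle<0$ whenever $x'\in S(x)$.

For quasiconvex $f$, we call a point $x$

(iv) a *spurious critical point* if $\nabla f(x)=0$ and $S(x)\neq\emptyset$;

(v) a *corner* if it lies on the boundary of the convex set $S(x)$ and this set has two distinct unit outer normals at $x$.

A nonzero gradient determines the normal, so every corner is a spurious critical point.

Luc [9] described pseudoconvexity by strict forms of quasimonotonicity of generalised derivatives. As an application he recovered a theorem of Schaible [16], that a quadratic function which is quasiconvex on an open convex set is pseudoconvex there. For general differentiable functions the two notions differ exactly by the presence of spurious critical points [4]. These are also the points at which the Kuhn–Tucker theory of quasiconvex programming breaks down [1].

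There are two natural reasons to hope that such points are exceptional. The first is that a small perturbation might remove them, as it does for $t\mapsto t^3$. Monotone convex preferences can indeed be approximated by concavifiable and by smooth ones [7, 11], although in a topology that does not control the derivatives of a given utility function. The second is that they might occupy few levels. For arbitrary functions of class $C^n$ this is the Morse–Sard theorem [13, 15]. It was extended to $C^{n-1,1}$ in [2] and to $W^{n,1}$ in [3], where almost all level sets are also shown to be of class $C^1$. See [5] for Hölder classes and [6, 14, 18] for counterexamples with less smoothness.

We show that both hopes can fail for the same function. Throughout the paper $k\geqslant1$ is an integer, $0<\alpha\leqslant1$, and
$$s:=k+\alpha,\qquad \|h\|_{k,\alpha}:=\sum_{j\leqslant k}\sup|D^jh|+\sup_{x\ne x'}\frac{|D^kh(x)-D^kh(x')|}{|x-x'|^\alpha}.$$
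For bounded $\Omega$ the results are these.

- For all $n$, $k$ and $\alpha$ there is a strictly quasiconvex function with a corner that is shared by every quasiconvex function near it in $C^{k,\alpha}(\Omega)$ (Theorem 2.4).
- If $s<n/2$, the shared corners can form a connected set on which the function is not constant. Every nearby quasiconvex function then has an interval of spurious critical values (Theorem 3.3).
- If $s\geqslant n/2$, the corners of a quasiconvex $C^{k,\alpha}$ function occupy a null set of levels, and almost every level set is a $C^1$ hypersurface (Theorem 4.2).

For quasiconvex functions with Lipschitz gradient, therefore, almost all level sets are $C^1$ when $n\leqslant4$. When $n\geqslant5$, this property and the conclusion of Sard's theorem both fail on a nonempty open set of such functions.

We are not aware of earlier results on the stability of spurious critical points. A different obstruction, to making a smooth quasiconvex function convex by a change of scale, is given in [8]. The construction of Section 3 adapts ideas of Whitney [18] and McShane [12], and the regularised distance of [17], to a parabolic metric.

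We write $a\lesssim b$ if $a\leqslant Cb$ with a constant independent of the variables, and $a\approx b$ if $a\lesssim b\lesssim a$.

## 2. Wedge points

Stability will come from the following rigidity property.

**LEMMA 2.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous, with $\tau\varphi(\tau)\approx|\tau|^{s+1}$, and let $P$ be a polynomial of degree at most $k$. If*
$$G(y,\tau)=\varphi(\tau)+P(y,\tau)$$
*is quasiconvex on the sector $W=\{(y,\tau):|\tau|\leqslant y\}$, then $P$ does not depend on $y$.*

PROOF: Let $0<\theta\leqslant1$. Since $k<s$, we have $G(R,-\theta R)\to-\infty$ as $R\to\infty$. Fix $X\in W$ and $t\geqslant0$. For large $R$, quasiconvexity gives
$$G\Big(X+\frac tR\big((R,-\theta R)-X\big)\Big)\leqslant G(X).$$
In the limit, $G$ is nonincreasing in the direction $(1,-\theta)$. By continuity the same holds for $(1,0)$. Writing $b(y)=P(y,0)$, we obtain
$$b(y+\tau)\leqslant G(y,\tau)\leqslant G(\tau,\tau)\qquad(0\leqslant\tau\leqslant y).\tag{1}$$
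If $b$ is constant, then for each $\tau\geqslant0$ the polynomial $P(\cdot,\tau)$ is bounded on a half-line. It is therefore constant, and the lemma follows.

Suppose instead that $b$ has degree $j\geqslant1$. Its leading coefficient is negative, because $b$ is nonincreasing on $[0,\infty)$. Let $Y\to\infty$ and put $R=Y^{j/s}$, so that $R=o(Y)$. By (1), $|P|\lesssim Y^j$ on $[Y,2Y]\times[0,R]$. Rescale this rectangle to a square and use the equivalence of norms on polynomials of degree at most $k$. This gives
$$|\partial_\tau P(Y,0)|\lesssim Y^j/R.$$

Next fix $K$ so large that $G(KR,-KR)<b(Y)$ for all large $Y$. As $s>1$, the function $G$ is differentiable at $(Y,0)$ with gradient $\nabla P(Y,0)$. Quasiconvexity yields
$$b'(Y)(KR-Y)-KR\,\partial_\tau P(Y,0)\leqslant0,$$
so that $\partial_\tau P(Y,0)\gtrsim Y^j/R$. Thus the polynomial $\partial_\tau P(Y,0)$ grows exactly like $Y^{j-j/s}$. This is impossible, since $0<j/s<1$. □

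Points of $\mathbb R^n$ will be written $(w,y,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. We call $x$ a *wedge point* of $f\in C^1(\mathbb R^n)$, with constants $c,C>0$, if there is $\varphi\in C^1(\mathbb R)$ such that
$$\tau\varphi(\tau)\geqslant c|\tau|^{s+1},\qquad|\varphi'(\tau)|\leqslant C|\tau|^{s-1},\tag{2}$$
and
$$f\big(x+(0,y,\tau-|y|-y^2)\big)=f(x)+\varphi(\tau)\qquad\text{whenever }|\tau|\leqslant2|y|.\tag{3}$$

**THEOREM 2.2.** *There is $\varepsilon>0$, depending only on $n,k,\alpha,c,C$, with the following property. Let $x$ be a wedge point of $f$ with constants $c,C$, and let $B$ be the open unit ball about $x$. If $h\in C^{k,\alpha}(B)$, $\|h\|_{k,\alpha}<\varepsilon$, and $g=f+h$ is quasiconvex on $B$, then $x$ is a corner of $g$.*

PROOF: We may take $x=0$ and $f(0)=h(0)=0$. We first show that, for small $\varepsilon$, the restriction of $h$ to the plane $w=0$ has zero Taylor polynomial of degree $k$ at the origin.

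Otherwise there are $f_i,\varphi_i,h_i$ as in the statement, with $\|h_i\|_{k,\alpha}\to0$, whose planar Taylor polynomials
$$P_i(X)=\sum_{1\leqslant|\beta|\leqslant k}p_{i\beta}X^\beta,\qquad X=(y,z),$$
are nonzero. Put
$$\lambda_i=\max_\beta|p_{i\beta}|^{1/(s-|\beta|)}.\tag{4}$$
Then $\lambda_i\to0$, and the largest coefficient of $\lambda_i^{-s}P_i(\lambda_iX)$ has modulus one. Moreover $|h_i(X)-P_i(X)|\lesssim\|h_i\|_{k,\alpha}|X|^s$. Along a subsequence, therefore, $\lambda_i^{-s}h_i(\lambda_iX)$ converges locally uniformly on $\mathbb R^2$ to a nonzero polynomial $P$ of degree at most $k$, with $P(0)=0$. By (2) and the Arzelà–Ascoli theorem we may also assume that $\lambda_i^{-s}\varphi_i(\lambda_i\tau)$ converges locally uniformly to a function $\varphi$ as in Lemma 2.1.

If $|z+|y||\leqslant|y|$ and $\lambda_i|y|\leqslant1$, then (3) gives
$$f_i(0,\lambda_iy,\lambda_iz)=\varphi_i\big(\lambda_i(z+|y|+\lambda_iy^2)\big).$$
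Quasiconvexity is preserved by pointwise limits. Hence $\varphi(z+|y|)+P(y,z)$ is quasiconvex on each of the sectors $|z+y|\leqslant y$ and $|z-y|\leqslant-y$. Lemma 2.1 gives $(\partial_y-\partial_z)P=0$ from the first sector and $(\partial_y+\partial_z)P=0$ from the second. So $P=0$, a contradiction.

Consequently $|h(X)|\lesssim\varepsilon|X|^s$ in the plane $w=0$. Apply (2) and (3) with $y=\pm r$, first for $\tau=-r$ and then for $\tau=r/2$. After decreasing $\varepsilon$, we get for all small $r>0$
$$g(0,\pm r,-2r-r^2)<0<g(0,\pm r,-r/2-r^2).\tag{5}$$
By the first inequality, $0$ is a boundary point of the open convex set $S=\{g<0\}$, and $(0,0,-2r-r^2)\in S$. Every outer normal $\nu$ to $S$ at $0$ therefore has positive last coordinate. It follows that at least one of the vectors $(0,\pm1,-1/2)$ has negative inner product with $\nu$.

If the unit normal were unique, this vector would be interior to the tangent cone of $S$ at $0$. The corresponding point $(0,\pm r,-r/2-r^2)$ would then belong to $S$ for small $r$, contrary to (5). □

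Wedge points can be produced by folding a function of $n-1$ variables along the hyperplane $y=0$.

**LEMMA 2.3.** *Let $A\subseteq\mathbb R^{n-2}\times\mathbb R$ be closed. Let $F(w,\zeta)$ and $\rho(w,\zeta)\geqslant0$ be continuous everywhere and $C^\infty$ off $A$, with $\rho^{-1}(0)=A$. Assume the following.*

*(a) Off $A$ one has $|\partial_\zeta\rho|\leqslant1/2$. On each bounded set one has $|F(X)-F(a)|\lesssim|X-a|^s$ for $a\in A$, and, off $A$,*
$$|D^jF|\lesssim\rho^{s-j},\qquad|D^j\rho|\lesssim\rho^{1-j}\qquad(1\leqslant j\leqslant k+1).$$

*(b) Each $F(w,\cdot)$ is an increasing bijection of $\mathbb R$. If $\gamma_t$ is defined by $F(w,\gamma_t(w))=t$, then $\gamma_t$ and $\rho_t(w):=\rho(w,\gamma_t(w))$ have Lipschitz gradients, uniformly in $t$.*

*(c) The functions $\tau\mapsto F(a+(0,\tau))-F(a)$, $a\in A$, are $C^1$ and satisfy (2) with common constants $c,C$.*

*Then there are a strictly quasiconvex $f\in C^{k,\alpha}_{\rm loc}(\mathbb R^n)$, increasing in $z$, and a continuous map $a\mapsto x_a$ from $A$ to $\mathbb R^n$, such that $f(x_a)=F(a)$ and each $x_a$ is a wedge point of $f$ with constants $c,C$.*

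PROOF: Take a smooth even convex function $\theta$ with $\theta(v)=|v|$ for $|v|\geqslant1$. Put $\Theta(y,\rho)=\rho\,\theta(y/\rho)$ for $\rho>0$, and $\Theta(y,0)=|y|$. Then $\Theta=|y|$ when $|y|\geqslant\rho$. The tangent lines of $\theta$ show that $\Theta$ is a supremum of functions $py+q\rho$ with $|p|\leqslant1$ and $0\leqslant q\leqslant1$.

By (a), the map $\zeta\mapsto\zeta-\Theta(y,\rho(w,\zeta))$ has difference quotients in $[1/2,3/2]$. Denote its inverse by $Z(w,y,\cdot)$. Both $\rho$ and $Z$ are locally Lipschitz. For a large constant $\Lambda$ define
$$f_0(w,y,z)=F(w,Z(w,y,z)),\qquad f(w,y,z)=f_0(w,y,z+y^2+\Lambda|w|^2).$$

The function $f$ is strictly increasing in $z$, and its level set at height $t$ is the graph
$$z=\gamma_t(w)-\Theta(y,\rho_t(w))-y^2-\Lambda|w|^2.$$
The right side is an infimum of the functions $\gamma_t-q\rho_t-py-y^2-\Lambda|w|^2$. By (b), for large $\Lambda$ these are strongly concave with a common modulus. So the graph is strongly concave, and $f$ is strictly quasiconvex.

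For smoothness it suffices to treat $f_0$ on a ball. The function $\tilde\rho=\rho(w,Z)$ is Lipschitz there. At a point where $\tilde\rho>0$, rescale all the variables by this number. The function $\Theta$ is homogeneous of degree one, and each of its derivatives of positive order is bounded on the line $\rho=1$. Hence (a) and implicit differentiation give $|D^jZ|\lesssim\tilde\rho^{\,1-j}$, and so
$$|D^jf_0|\lesssim\tilde\rho^{\,s-j}\qquad(1\leqslant j\leqslant k+1).\tag{6}$$
At a point $x$ where $\tilde\rho=0$, (a) gives $|f_0(x')-f_0(x)|\lesssim|x'-x|^s$. Together with (6), this shows by induction that $f_0\in C^k$, with derivatives of orders $1,\dots,k$ vanishing where $\tilde\rho=0$.

It remains to check that $|D^kf_0(x)-D^kf_0(x')|\lesssim|x-x'|^\alpha$. If $|x-x'|$ is at most a small multiple of $\tilde\rho(x)$, use (6) with $j=k+1$ along the segment. Otherwise $\tilde\rho\lesssim|x-x'|$ at both points, and (6) with $j=k$ applies.

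Finally, for $a=(w,\zeta)\in A$ put $x_a=(w,0,\zeta-\Lambda|w|^2)$. If $|\tau|\leqslant2|y|$, then $\rho(w,\zeta+\tau)\leqslant|\tau|/2\leqslant|y|$, so $\Theta=|y|$. Thus (3) holds with the function in (c). □

**THEOREM 2.4.** *Let $\Omega$ be bounded. There are a strictly quasiconvex $f\in C^{k,\alpha}(\Omega)$, a point $x\in\Omega$ and $\varepsilon>0$ such that $x$ is a corner of every quasiconvex $g$ with $\|g-f\|_{k,\alpha}<\varepsilon$. In particular, no such $g$ is pseudoconvex.*

PROOF: Apply Lemma 2.3 with
$$A=\mathbb R^{n-2}\times\{0\},\qquad F=\zeta|\zeta|^{s-1},\qquad\rho=|\zeta|/2.$$
Here $\gamma_t$ and $\rho_t$ are constant, and all the assumptions are immediate. The origin is a wedge point of the resulting function. A translation and a dilation replace the norm by an equivalent one, so we may assume that $\Omega$ contains the unit ball. Now use Theorem 2.2. □

Since $f$ is increasing in $z$, the function $f+\eta z$ has no critical point for any $\eta>0$. It is thus the requirement of quasiconvexity that holds the critical point in place. This requirement still allows many perturbations. One may add any sufficiently $C^2$-small smooth function supported in a fixed compact set where $f$ is smooth and $\partial_zf>0$, because the level graphs are strongly concave.

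An approximate form of the obstruction persists for $C^\infty$ functions.

**COROLLARY 2.5.** *Let $m\geqslant2$ be an integer and $B$ the open unit disc. There are $\varepsilon,M>0$ and, for all small $r>0$, quasiconvex functions $f_r\in C^\infty(\mathbb R^2)$ with $\|f_r\|_{C^m(B)}\leqslant M$, such that every quasiconvex $g$ with $\|g-f_r\|_{C^m(B)}<\varepsilon$ satisfies*
$$|\nabla g(0)|\leqslant Mr^{m-1},\qquad g(0)-\inf_Bg\geqslant\varepsilon.$$

PROOF: Let $f$ be the function just constructed, with $n=2$, $k=m-1$, $\alpha=1$. It is smooth off $\{f=0\}$, and (6) gives $|D^jf|\lesssim|f|^{1-j/m}$ on $B$. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[-1,1]$ and $\chi(t)=t$ for $|t|\geqslant2$. The functions $f_r=r^m\chi(f/r^m)$ are smooth, quasiconvex and bounded in $C^m(B)$. They satisfy (3) at the origin with a nondecreasing profile that equals $\tau|\tau|^{m-1}$ for $|\tau|\geqslant2r$.

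If no $\varepsilon,M$ gave the first inequality, there would be quasiconvex functions $f_{r_i}+h_i$ with $\|h_i\|_{C^m(B)}\to0$ and $|\nabla h_i(0)|/r_i^{m-1}\to\infty$. The numbers (4) then satisfy $\lambda_i/r_i\to\infty$. The rescaled profiles converge to $\tau|\tau|^{m-1}$, and we reach the same contradiction as in Theorem 2.2. The second inequality holds for small $\varepsilon$, since $f_r(0)=0$ and $f_r(0,-1/2)=f(0,-1/2)<0$ for small $r$. □

## 3. A connected set of wedge points

In this section $1<s<n/2$. Put $d=n-2$ and $\sigma=2s$, so that $d\geqslant1$ and $2<\sigma<d+2$. For $X=(w,\zeta)\in\mathbb R^d\times\mathbb R$ let
$$\|X\|=(|w|^4+\zeta^2)^{1/4}.$$
This gauge satisfies the triangle inequality, and the dilation $(w,\zeta)\mapsto(rw,r^2\zeta)$ multiplies it by $r$.

**LEMMA 3.1.** *There are a compact connected set $A\subseteq\mathbb R^d\times\mathbb R$, a function $u:A\to[0,1]$ taking the values $0$ and $1$, and $K\geqslant1$ such that, for $a,b\in A$ with $b-a=(w,\zeta)$,*
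$$|u(b)-u(a)|\lesssim\|b-a\|^\sigma,\tag{7}$$
$$u(b)-u(a)\gtrsim\zeta^s\quad\text{if }\zeta\geqslant K|w|^2.\tag{8}$$

PROOF: *The set.* Let $M$ be a large odd integer, and put $r=1/(3M)$, $\delta=r^\sigma$, $L=M^d$. Divide $[0,1]^d$ into $L$ equal cubes, numbered so that consecutive cubes share a facet. Let $I_1,\dots,I_L$ be the concentric closed cubes of side $r$.

A *pass* is a sequence of $L+2$ steps, each having a column and a sign. The columns are $1,1,2,3,\dots,L-1,L,L$, in this order or in the reverse order. The first and last signs are $+$. The $L$ signs between them alternate, beginning and ending with $+$. Thus the signs of a pass add up to $3$.

Concatenate $3M^2$ passes, alternately forward and reversed. Let $N$ be the total number of steps, $c(i)$ the column of step $i$, and $H_i$ the sum of the first $i$ signs. Then $H_0=0$ and $H_N=r^{-2}$. Define the *plates*
$$P_0=[0,1]^d\times\{0\},\qquad P_N=[0,1]^d\times\{1\},$$
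$$P_i=\operatorname{conv}(I_{c(i)}\cup I_{c(i+1)})\times\{r^2H_i\}\qquad(0<i<N).$$
The *cell* $Q_i$ is the closed box over $I_{c(i)}$ between the heights of $P_{i-1}$ and $P_i$. It is the image of $Q=[0,1]^{d+1}$ under a map $T_i(w,\zeta)=X_i+(rw,r^2\zeta)$. The *shadow* of a set is its projection to $\mathbb R^d$.

If $i<j$ and $H_j\leqslant H_i$, then $P_i$ and $P_j$ are intermediate plates of one pass. Their shadows meet only if they are consecutive. Hence

(9) if $i<j$ and the shadows of $P_i,P_j$ meet, then $H_i<H_j$ or $j=i+1$.

In particular, the plates are disjoint. A cell meets plates and other cells only along its two horizontal faces, and two cells that meet lie on opposite sides of a common plate.

Let $\Pi$ be the union of the plates, and put $\mathcal T(E)=\Pi\cup\bigcup_iT_i(E)$. The compact sets $\mathcal T^j(Q)$ decrease. By induction they are connected and contain $P_0\cup P_N$. Their intersection $A$ is therefore compact and connected. As the iterated cells shrink to points, $A$ is the closure of
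$$D=\bigcup_j\mathcal T^j(P_0\cup P_N).$$
Note that $D\cap Q_i=T_i(D)$.

*The function.* Let $N_\pm$ be the number of steps with sign $\pm$. Then $N_+-N_-=r^{-2}\leqslant1/\delta$. Also $N_+\geqslant\frac32M^{d+2}$, so, because $\sigma<d+2$, we can fix $M$ with $N_+\geqslant2/\delta$. For $\lambda\in[1,2]$ it follows that
$$\lambda':=\frac{\lambda/\delta+N_-}{N_+}\in[1,2].$$
Put $\lambda_i=\lambda'$ for positive steps and $\lambda_i=1$ for negative steps. Define $v_0=0$ and $v_i=v_{i-1}\pm\delta\lambda_i$, according to the sign of step $i$. Then $v_N=\lambda$, and $v_j-v_i\geqslant\delta(H_j-H_i)$ for $i<j$. With (9) this gives

(10) if the shadows of $P_i,P_j$ meet and $H_j>H_i$, then $v_j\geqslant v_i+\delta$.

In particular $\delta\leqslant v_i\leqslant\lambda-\delta$ for $0<i<N$. Define $u_\lambda:D\to[0,\lambda]$ recursively, for all $\lambda$ at once, by
$$u_\lambda=v_i\ \text{ on }P_i,\qquad u_\lambda\circ T_i=\min\{v_{i-1},v_i\}+\delta u_{\lambda_i}.$$
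The two rules agree on the horizontal faces of the cells.

*The estimates.* For $(w,\zeta)\in D$ we have, uniformly in $\lambda$,
$$u_\lambda(w,\zeta)\approx\zeta^s,\qquad\lambda-u_\lambda(w,\zeta)\approx(1-\zeta)^s.\tag{11}$$
Indeed, if $\zeta\geqslant r^2$, then $\delta\leqslant u_\lambda\leqslant2$. If $0<\zeta<r^2$, the point lies in $Q_1$. Applying $T_1^{-1}$ and replacing $\lambda$ by $\lambda_1$ leaves $u_\lambda/\zeta^s$ unchanged, since $\delta=r^{2s}$. Finitely many repetitions lead to the first case. The second estimate is proved in the same way with $Q_N$.

We now prove (7) and (8) for distinct $a,b\in D$ and all the functions $u_\lambda$. If $a,b$ lie in one cell $Q_i$, apply $T_i^{-1}$. This preserves the form of both estimates and multiplies $\|b-a\|$ by $1/r$. So we may suppose that no cell contains both points. Choose pieces $E\ni a$ and $E'\ni b$, each a plate or a cell.

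If $E$ and $E'$ meet, then $a$ and $b$ lie on opposite sides of a common plate, or on it. Apply (11) in the cells adjacent to this plate. It shows that $u_\lambda(b)-u_\lambda(a)$ has the sign of $\zeta$ and has modulus $\approx|\zeta|^s$. Both estimates follow.

If $E$ and $E'$ are disjoint, then $\|b-a\|$ is bounded below, which gives (7). Choose $K$ so that any two disjoint shadows of pieces are more than $K^{-1/2}$ apart. If $\zeta\geqslant K|w|^2$, then $|w|\leqslant K^{-1/2}$, so the shadows of $E$ and $E'$ meet and $E'$ lies strictly above $E$. Apply (10) to the upper plate of $E$ and the lower plate of $E'$, a plate being its own upper and lower plate. We obtain $u_\lambda(b)-u_\lambda(a)\geqslant\delta\geqslant\delta\zeta^s$.

By (7), $u_1$ extends continuously to a function $u$ on $A$. Both estimates pass to $A$ once $K$ is increased. □

**LEMMA 3.2.** *For $A$ and $u$ as in Lemma 3.1 there are $F$ and $\rho$ which satisfy the assumptions of Lemma 2.3, with $F=u$ on $A$.*

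PROOF: *A Lipschitz extension.* For a small $\eta>0$ and a large $B$ put
$$\omega(X)=\eta\,\zeta\|X\|^{\sigma-2}+B\big(\zeta+2K|w|^2\big)_+^s.$$
This function is $C^1$, with
$$|\nabla_w\omega|\lesssim\|X\|^{\sigma-1},\qquad\partial_\zeta\omega\approx\|X\|^{\sigma-2}.\tag{12}$$
We claim that
$$u(b)-u(a)\leqslant\omega(b-a)-\eta\|b-a\|^\sigma\qquad(a,b\in A).\tag{13}$$
Write $X=b-a$. If $\zeta\leqslant-K|w|^2$, then (8) gives $u(b)-u(a)\leqslant-2\eta\|X\|^\sigma$ for small $\eta$, which suffices. Otherwise $\zeta+2K|w|^2\geqslant\max\{|\zeta|,|w|^2\}$, and (13) follows from (7) for large $B$.

Define
$$F_0(X)=\min_{a\in A}\{u(a)+\omega(X-a)\},\qquad\Delta(X)=\min_{a\in A}\|X-a\|.$$
By (13), $F_0=u$ on $A$. Let $a$ and $a_0$ attain the first and the second minimum, respectively. Comparing their values in the first minimum and using (12) and (13), we find
$$\eta\|a_0-a\|^\sigma\leqslant\omega(a_0-a)-\omega(X-a)+\omega(X-a_0)\lesssim\Delta\,(\|a_0-a\|+\Delta)^{\sigma-1}.$$
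Hence $\|X-a\|\approx\Delta(X)$. The function $F_0$ is locally Lipschitz, and where it is differentiable its gradient is $\nabla\omega(X-a)$. So, almost everywhere,
$$|\nabla_wF_0|\lesssim\Delta^{\sigma-1},\qquad\partial_\zeta F_0\approx\Delta^{\sigma-2}.\tag{14}$$
Moreover, for $b\in A$ and $\tau>0$,
$$|F_0(X)-u(b)|\lesssim\|X-b\|^\sigma,\qquad F_0(X+(0,\tau))-F_0(X)\gtrsim\tau^s.\tag{15}$$
The first estimate follows from (7) and $\|X-a\|\lesssim\|X-b\|$. The second holds for every function under the minimum, because $\partial_\zeta\omega\gtrsim|\zeta|^{s-1}$.

*Smoothing.* Let $\vartheta$ be a smooth probability density supported in $\{\|X\|<1\}$, and put $\vartheta_\lambda(w,\zeta)=\lambda^{-d-2}\vartheta(w/\lambda,\zeta/\lambda^2)$. For $j\in\mathbb Z$ let
$$\chi_j=\mathbf 1_{\{\Delta>2\cdot4^j\}}*\vartheta_{4^j},\qquad\psi_j=\chi_j-\chi_{j+1}.$$
The $\psi_j$ form a nonnegative smooth partition of unity off $A$. On the support of $\psi_j$ we have $4^j\leqslant\Delta\leqslant12\cdot4^j$ and $|\partial_w^\beta\partial_\zeta^l\psi_j|\lesssim\Delta^{-|\beta|-2l}$. For a small $\kappa>0$ define, off $A$,
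$$F_j^*=F_0*\vartheta_{\kappa4^j},\qquad F=\sum_j\psi_jF_j^*,\qquad\rho=\kappa\sum_j16^j\psi_j.$$
On $A$ put $F=u$ and $\rho=0$.

By (14), on the support of $\psi_j$ we have $|F_j^*-F_0|\lesssim\kappa\Delta^\sigma$ and $\partial_\zeta F_j^*\gtrsim\Delta^{\sigma-2}$, with constants independent of $\kappa\leqslant1/2$. Also
$$\partial_\zeta F=\sum_j\psi_j\,\partial_\zeta F_j^*+\sum_j(\partial_\zeta\psi_j)(F_j^*-F_0).$$
Using (15) and $\Delta(a\pm(0,\tau))\leqslant\tau^{1/2}$, we can therefore fix $\kappa$ so small that $|\partial_\zeta\rho|\leqslant1/2$ and
$$\partial_\zeta F\gtrsim\Delta^{\sigma-2},\qquad\pm\big(F(a\pm(0,\tau))-F(a)\big)\gtrsim\tau^s\quad(a\in A,\ \tau>0).\tag{16}$$
With $\kappa$ fixed, we have $\rho\approx\Delta^2$ and $|F(X)-F(a)|\lesssim\|X-a\|^\sigma$ for $a\in A$. Off $A$, each derivative of positive order satisfies
$$|\partial_w^\beta\partial_\zeta^lF|\lesssim\Delta^{\sigma-|\beta|-2l},\qquad|\partial_w^\beta\partial_\zeta^l\rho|\lesssim\Delta^{2-|\beta|-2l}.\tag{17}$$
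These estimates give (a) and (c). They also show that $F$ is $C^1$ and that $\nabla F=0$ on $A$.

*Level sets.* By (16), $A$ contains no vertical segment, and each $F(w,\cdot)$ is an increasing bijection. So $\gamma_t$ is defined and continuous. Let $E_t$ be the closed set of those $w$ for which $(w,\gamma_t(w))\in A$. Off $E_t$,
$$\nabla\gamma_t=-\frac{\nabla_wF}{F_\zeta},\qquad
D^2\gamma_t=-\frac{F_{ww}+F_{w\zeta}\otimes\nabla\gamma_t+\nabla\gamma_t\otimes F_{w\zeta}+F_{\zeta\zeta}\nabla\gamma_t\otimes\nabla\gamma_t}{F_\zeta}.$$
By (16), (17) and the chain rule,
$$|\nabla\gamma_t|+|\nabla\rho_t|\lesssim\Delta,\qquad|D^2\gamma_t|+|D^2\rho_t|\lesssim1.\tag{18}$$

Now let $w_0\in E_t$ and $a=(w_0,\gamma_t(w_0))$. By (17),
$$|F(a+(v,\tau))-F(a+(0,\tau))|\lesssim|v|\,(|v|+|\tau|^{1/2})^{\sigma-1}.$$
Take $\tau=\pm K'|v|^2$ with $K'$ large, and compare with (16). This gives $|\gamma_t(w_0+v)-\gamma_t(w_0)|\leqslant K'|v|^2$, and then $\rho_t(w_0+v)\lesssim|v|^2$. So both functions have zero gradient on $E_t$. By (18) their gradients are continuous and have uniformly bounded derivatives off $E_t$. The gradients are therefore uniformly Lipschitz, which proves (b). □

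**THEOREM 3.3.** *Let $\Omega$ be bounded and $k+\alpha<n/2$. There are a strictly quasiconvex $f\in C^{k,\alpha}(\Omega)$, a compact connected set $\Gamma\subseteq\Omega$ and $\varepsilon>0$ with the following property. If $g$ is quasiconvex and $\|g-f\|_{k,\alpha}<\varepsilon$, then every point of $\Gamma$ is a corner of $g$, and*
$$g(\Gamma)\supseteq[1/4,3/4].$$

PROOF: Apply Lemmas 3.1, 3.2 and 2.3 in turn, and put $\Gamma=\{x_a:a\in A\}$. This set is compact and connected, and it consists of wedge points with common constants. After a translation and a dilation, $\Omega$ contains its unit neighbourhood. Theorem 2.2 gives a single $\varepsilon<1/4$ for all points of $\Gamma$. Since $f$ takes the values $0$ and $1$ on $\Gamma$, the connected set $g(\Gamma)$ contains $[1/4,3/4]$. □

**COROLLARY 3.4.** *Let $g$ be as in Theorem 3.3 and let $t\in[1/4,3/4]$. Then $\{g<t\}$ is nonempty and is not a strict sublevel set of any differentiable pseudoconvex function on $\Omega$. Moreover, some linear function attains its minimum under the constraint $g\leqslant t$ at a point which has no Kuhn–Tucker multiplier.*

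PROOF: Take $x\in\Gamma$ with $g(x)=t$. A nonempty strict sublevel set of a differentiable pseudoconvex function has a unique unit normal at each boundary point in $\Omega$, whereas $\{g<t\}$ has at least two at $x$. By (5), $x$ is also a boundary point of the convex set $\{g\leqslant t\}$. So it minimises a nonzero linear function on that set. No multiplier exists, because $\nabla g(x)=0$. □

## 4. Level sets without corners

We now show that the exponent $n/2$ in Theorem 3.3 is exact. The proof measures the growth of nested convex sets by the volume of their parallel bodies. The mean width is used for a related purpose in [10]. The density argument at the critical exponent follows an idea of Bates [2].

**LEMMA 4.1.** *Let $\phi$ be continuous and quasiconvex on a closed ball $K\subseteq\mathbb R^m$, $m\geqslant1$, and let $L>0$. Let $A$ be the set of interior points $x$ of $K$ such that*
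$$\phi(x')\leqslant\phi(x)+L|x'-x|^s\qquad\text{for all }x'\in K.$$
*Then $\phi(A)$ has Hausdorff dimension at most $(m+1)/(2s)$. If $s\geqslant(m+1)/2$, it is a null set.*

PROOF: By intersecting $A$ with smaller closed balls we may assume it compact. The local minimum values of $\phi$ form a countable set and can be ignored. On the closed unit neighbourhood of $K$ define
$$\psi(X)=\min\{\phi(x):x\in K,\ |x-X|\leqslant1\},$$
and let $V(t)$ be the volume of $\{\psi\leqslant t\}$. The function $V$ is bounded and nondecreasing.

Let $x\in A$, and suppose that $t=\phi(x)$ is not a local minimum value. Then $\{\phi\leqslant t\}$ is the closure of $\{\phi<t\}$, and the latter convex set has a unit outer normal $\nu$ at $x$. Put $X=x+\nu$. Then $\psi(X)=t$, and $\{\psi\leqslant t\}$ misses the half-space $H=\{X':\langle\nu,X'-X\rangle>0\}$. Also, for $|v|$ smaller than the distance from $A$ to $\partial K$,
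$$\psi(X+v)\leqslant\psi(X)+L|v|^s.\tag{19}$$

For small $h>0$, the unit ball about $x+h\nu$ cuts from $H$ a cap of height $h$. This cap has volume $\gtrsim h^{(m+1)/2}$, lies within $2\sqrt h$ of $X$, and is contained in $\{t<\psi\leqslant t+\delta\}$, where $\delta=Lh^s$. Caps belonging to values more than $\delta$ apart are disjoint. So a family of such values has $\lesssim\delta^{-(m+1)/(2s)}$ members, which proves the dimension bound.

It remains to treat $s=(m+1)/2$. Suppose that $\phi(A)$ has positive measure. Choose a compact subset $E$ of positive measure $|E|$ which contains no local minimum value and at whose points $V$ is differentiable. Let $\tilde A$ consist of all points $x+\nu$ as above with $\phi(x)\in E$. The continuity of $\phi$ shows that $\tilde A$ is compact.

The set $E$ contains at least $|E|/(2\delta)$ values which are more than $\delta$ apart. Their caps have total volume $\gtrsim|E|$ and lie within $2\sqrt h$ of $\tilde A$. Letting $h\to0$, we see that $\tilde A$ has positive volume.

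Let $X=x+\nu\in\tilde A$ be a density point, put $t=\phi(x)$, and fix an integer $N$. For small $h$ there are $X_0=X,X_1,\dots,X_{N-1}\in\tilde A$ such that, with $X_N=X+h\nu$, consecutive points are at most $2h/N$ apart. By (19),
$$\psi(X+h\nu)\leqslant t+\delta',\qquad\delta'=2^sLN^{1-s}h^s.$$
Thus $\{\psi\leqslant t+\delta'\}$ contains a closed unit ball which contains $X+h\nu$. The part of this ball in $H$ has volume $\gtrsim h^{(m+1)/2}=h^s$. Hence
$$\frac{V(t+\delta')-V(t)}{\delta'}\gtrsim N^{s-1}.$$
Letting $h\to0$ gives $V'(t)\gtrsim N^{s-1}$ for every $N$. As $s>1$, this is impossible. □

**THEOREM 4.2.** *Let $f\in C^{k,\alpha}_{\rm loc}(\Omega)$ be quasiconvex. The values of $f$ at its corners form a set of Hausdorff dimension at most $n/(2(k+\alpha))$. If $k+\alpha\geqslant n/2$, this set is null, and for almost every $t$ the level set $\{f=t\}$ is empty or a $C^1$ hypersurface.*

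PROOF: Let $x$ be a corner, with distinct unit normals $\nu_1,\nu_2$. The open set
$$U=\{v:\langle\nu_1,v\rangle>0>\langle\nu_2,v\rangle\}$$
contains $\nu_1-\nu_2$, so it is nonempty.

We first show that $D^jf(x)=0$ for $1\leqslant j\leqslant k$. Otherwise let $T$ be the first nonzero homogeneous term in the Taylor expansion of $f-f(x)$. Then $T(v)\geqslant0$ whenever $\langle\nu_i,v\rangle>0$ for some $i$, and $T\leqslant0$ on $S(x)-x$. If $T$ has odd degree, it is nonnegative on both $U$ and $-U$, so it vanishes on $U$. If it has even degree, it vanishes on $S(x)-x$, since $\langle\nu_1,-v\rangle>0$ there. In either case $T$ vanishes on a nonempty open set, a contradiction. Hence $|f(x')-f(x)|\lesssim|x'-x|^s$ on compact convex subsets of $\Omega$ that contain $x$.

Choose $e\in U$ with rational coordinates. The line $x+\mathbb Re$ misses $S(x)$. Write $x=x_0+t_0e$ with $x_0\perp e$. From a countable family depending only on $e$, choose a compact cylinder $K+Je\subseteq\Omega$ with $x$ in its interior, where $K$ is a ball in $e^\perp$ and $J$ is an interval. The function
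$$\phi(x')=\min_{t\in J}f(x'+te)\qquad(x'\in K)$$
is continuous and quasiconvex, and $\phi(x_0)=f(x)$. For some integer $L$,
$$\phi(x')\leqslant f(x'+t_0e)\leqslant\phi(x_0)+L|x'-x_0|^s.$$
Thus the corner values are covered by countably many of the sets in Lemma 4.1, with $m=n-1$. This proves the assertions on dimension and measure.

Finally, suppose that $t$ is neither a corner value nor one of the countably many local minimum values. Then $\{f=t\}$ is the boundary in $\Omega$ of the open convex set $\{f<t\}$, and this set has a unique supporting hyperplane at each of these boundary points. Such a boundary is a $C^1$ hypersurface. □

Two questions are not decided here. The stability in Theorems 2.4 and 3.3 is in Hölder norms, including the norms of $C^{k,1}$. It does not decide whether a quasiconvex function of class $C^m$ is a $C^m$ limit of pseudoconvex functions. Corollary 2.5 only excludes a uniform lower bound for the gradients of such approximants. Also, $n/2$ is the exact threshold for corners. We do not know whether, for $k+\alpha\geqslant n/2$, critical points other than corners can stably fill an interval of levels.
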